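# A short convergence proof for a modified Krasnoselskii-Mann algorithm for equilibrium and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow proved that a modified Krasnoselskii-Mann algorithm converges strongly to the minimum-norm common solution of a monotone equilibrium problem and a nonexpansive fixed point problem. His theorem assumes that a common solution exists, that the bifunction satisfies the standard conditions, and that the parameters obey several control conditions. We give a short, self-contained proof. It rests on a one-step inequality in which the residuals appear as penalty terms, and it needs no preliminary bound on the iterates, no asymptotic regularity and no case analysis. It also shows that the three bounded variation conditions in the theorem can be deleted, and that the closed convex cone can be any nonempty closed convex set. The same inequality gives the convergence of the implicit scheme.

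*AMS Mathematics Subject Classification (2020):* 47H09; 47J25; 47J26

*Key words and phrases:* Krasnoselskii-Mann algorithm; Halpern iteration; Equilibrium problems; Minimum-norm solution; Strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. A mapping $S:K\to H$ is *nonexpansive* when $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in K$, and $Fix(S)$ is its set of fixed points. For a bifunction $f:K\times K\to\mathbb R$, we write
$$EP(f)=\{x\in K:\ f(x,y)\ge0\ \text{ for all }y\in K\}$$
for the solution set of the equilibrium problem [1]. The standard conditions on $f$ are the following, for all $x,y,z\in K$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}f(sz+(1-s)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Mann's iteration [11] need not converge in norm. The classical remedy, due to Halpern [7], is to add a vanishing pull towards a fixed anchor. Takahashi and Takahashi [17] used a viscosity version of this idea to approximate a point of $EP(f)\cap Fix(S)$. In 2021, Sow [15] studied the scheme
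$$\begin{cases}u_n\in K,\quad f(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in K,\\[4pt] x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)Su_n,\end{cases}\tag{1.1}$$
where $\alpha_n,\lambda_n\in(0,1)$ and $r_n>0$. His main result reads as follows.

**Theorem 1.1** (Sow [15, Theorem 4.1]). *Suppose that $K$ is a closed convex cone, $f$ satisfies (A1)-(A4), $S:K\to K$ is nonexpansive and $F:=EP(f)\cap Fix(S)\ne\emptyset$. Suppose also that*
$$\alpha_n\to0,\qquad\lambda_n\to1,\qquad\sum_n\alpha_n(1-\lambda_n)=\infty,\qquad\liminf_n r_n>0,\tag{1.2}$$
$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum_n|\lambda_{n+1}-\lambda_n|<\infty,\qquad\sum_n|r_{n+1}-r_n|<\infty.\tag{1.3}$$
*Then, for every $x_0\in K$, both sequences in (1.1) converge strongly to the minimum-norm element of $F$.*

The proof in [15] first bounds the iterates. It then compares consecutive resolvents and obtains $x_{n+1}-x_n\to0$ from (1.3) and Xu's lemma [19]. Next it shows that the residuals tend to zero, and it brings in a variational inequality obtained from an implicit scheme. A second application of Xu's lemma finishes the argument.

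The closest earlier work concerns the case $f=0$ and follows two routes.

The first route also controls differences of consecutive parameters. It is taken by Hussain, Marino, Muglia and Alamri [8]. The recent quantitative analysis of Dumitru and Leuştean [6] likewise assumes asymptotic regularity or derives it from bounded variation.

The second route, taken by Marino, Scardamaglia and Karapinar [12] and by Kanzow and Shehu [9], avoids such conditions. After bounding the iterates, it uses Maingé's argument [10], which distinguishes whether or not the distance to the solution is eventually monotone (see [14] for a lemma that packages this step). The results of [9, 12] keep the weight of $x_n$ away from zero, so they do not cover (1.2).

**Question 1:** Can Theorem 1.1 be proved directly, with neither asymptotic regularity nor a case analysis?

We show that it can. The key is the hypothesis $\lambda_n\to1$, which the proof in [15] does not use. Let $p$ be the minimum-norm element of $F$ and put $\varepsilon_n=\alpha_n(1-\lambda_n)$. Expanding two squares gives
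$$\|x_{n+1}-p\|^2\le(1-\varepsilon_n)\|x_n-p\|^2+\varepsilon_n\big(\|p\|^2-E_n\big),$$
where $E_n$ is $\lambda_n\|x_n\|^2$ plus squared residuals whose weights tend to infinity. Thus $E_n$ is a penalized objective for minimizing $\|x\|^2$ over $F$. This gives $\liminf E_n\ge\|p\|^2$ without any information about how the points $x_n$ were produced, and convergence follows at once. The conditions (1.3) and the cone assumption play no part.

The whole proof consists of Lemmas 2.1-2.3 and the proof of Theorem 4.1. Section 3 obtains the implicit results of [15] from the same lemmas and is not needed afterwards.

Several ingredients are known, although we prove all that we use. Lemma 2.1 combines Minty's argument [13, 1] with the half-space description of fixed points that underlies the attractive points of [18]. Lemma 2.2 is the usual weak cluster point argument, including Browder's demiclosedness principle [2]. Comparing $\|p\|$ with the norms of approximate solutions is familiar from Tikhonov regularization (see, for instance, [5]). Keeping a rescaled residual inside the error term of a recursion is a device used for the split feasibility problem (see, for instance, [20]). Our last step is an elementary case of Xu's lemma [19]. Our contribution is the arrangement (2.4), in which a single quantity $E_n$ supplies the boundedness, the small residuals and the identification of the limit.

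## 2. Preliminaries

In this section $f$ satisfies (A1)-(A4), $S:K\to H$ is nonexpansive, and $F:=EP(f)\cap Fix(S)\neq\emptyset$.

We use three textbook facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $K$ are weakly lower semicontinuous. A nonempty closed convex set has a unique element of minimum norm.

For $x\in H$ and $r>0$, the notation $u=T_rx$ stands for
$$u\in K,\qquad f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\quad\forall y\in K.\tag{2.1}$$
Exactly one such $u$ exists, and $T_r:H\to K$ is nonexpansive [1, 4]. This fact serves only to make the schemes well defined. The convergence proofs use nothing about $T_r$ except (2.1).

For $y,w\in K$, put
$$g(y,w)=\|w-Sy\|^2-\|w-y\|^2 .$$
The terms $\|w\|^2$ cancel, so $g(y,\cdot)$ is affine and continuous.

**Lemma 2.1.** *We have*
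$$F=\{w\in K:\ f(y,w)\le0\ \text{ and }\ g(y,w)\le0\ \text{ for all }y\in K\}.\tag{2.2}$$
*In particular, $F$ is closed and convex.*

*Proof.* Points of $F$ satisfy the two inequalities by (A2) and nonexpansiveness. Conversely, let $w$ satisfy them. Then $g(w,w)\le0$ gives $Sw=w$. For $y\in K$, $s\in(0,1)$ and $y_s=sy+(1-s)w$, conditions (A1) and (A4) give
$$0=f(y_s,y_s)\le sf(y_s,y)+(1-s)f(y_s,w)\le sf(y_s,y).$$
Hence $f(w,y)\ge0$ by (A3), and $w\in F$. By (A4), each constraint in (2.2) defines a closed convex set. □

From now on, $p$ denotes the minimum-norm element of $F$.

**Lemma 2.2.** *Let $\{x_n\}$ be any sequence in $H$ and let $u_n=T_{r_n}x_n$, where $\liminf r_n>0$. If $x_n-u_n\to0$ and $x_n-Su_n\to0$, then $\liminf\|x_n\|\ge\|p\|$.*

*Proof.* Otherwise, after passing to a subsequence, $x_n\rightharpoonup w$ with $\|w\|<\|p\|$. Then $\{u_n\}$ is bounded, $u_n\rightharpoonup w\in K$, and $u_n-Su_n\to0$. For each $y\in K$, we obtain from (A2), (2.1) and nonexpansiveness that
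$$\begin{aligned}f(y,u_n)&\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\to0,\\ g(y,u_n)&\le\big(\|u_n-Su_n\|+\|u_n-y\|\big)^2-\|u_n-y\|^2\to0.\end{aligned}$$
Weak lower semicontinuity gives $f(y,w)\le0$ and $g(y,w)\le0$. So $w\in F$ by (2.2), which contradicts $\|w\|<\|p\|$. □

**Lemma 2.3.** *Let $x\in H$, $r>0$, $u=T_rx$ and $\alpha,\lambda\in(0,1)$. Put $x^+=\alpha\lambda x+(1-\alpha)Su$ and $\varepsilon=\alpha(1-\lambda)$. Then*
$$\|Su-p\|^2\le\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2\tag{2.3}$$
*and*
$$\|x^+-p\|^2\le(1-\varepsilon)\|x-p\|^2+\varepsilon\big(\|p\|^2-E\big),\tag{2.4}$$
*where*
$$E=\lambda\|x\|^2+\frac{1-\alpha}{1-\lambda}\Big(\|\lambda x-Su\|^2+\frac1\alpha\|x-u\|^2\Big).$$

*Proof.* The first inequality in (2.3) holds because $Sp=p$. Since $f(u,p)\le0$, taking $y=p$ in (2.1) gives $\langle p-u,u-x\rangle\ge0$, which is equivalent to the second.

Now apply the identity $\|sa+(1-s)b\|^2=s\|a\|^2+(1-s)\|b\|^2-s(1-s)\|a-b\|^2$ twice:
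$$\begin{aligned}\|x^+-p\|^2&=\alpha\|\lambda x-p\|^2+(1-\alpha)\|Su-p\|^2-\alpha(1-\alpha)\|\lambda x-Su\|^2,\\ \|\lambda x-p\|^2&=\lambda\|x-p\|^2+(1-\lambda)\|p\|^2-\lambda(1-\lambda)\|x\|^2.\end{aligned}$$
Substituting the second line and (2.3) into the first gives (2.4). □

## 3. Implicit Method

Fix $\lambda\in(0,1)$ and numbers $r_t>0$ for $t\in(0,1)$. The implicit scheme is
$$u_t=T_{r_t}z_t,\qquad z_t=t\lambda z_t+(1-t)Su_t.\tag{3.1}$$
Under the assumptions of Section 2 it has a unique solution, because $z\mapsto t\lambda z+(1-t)ST_{r_t}z$ is a contraction of $H$. The next theorem contains [15, Theorems 3.2 and 3.3].

**Theorem 3.1.** *Let $K\subset H$ be nonempty, closed and convex, let $f$ satisfy (A1)-(A4), and let $S:K\to H$ be nonexpansive with $F:=EP(f)\cap Fix(S)\ne\emptyset$. If $\liminf_{t\to0}r_t>0$, then $z_t$ and $u_t$ converge strongly, as $t\to0$, to the minimum-norm element $p$ of $F$. It is the only point of $F$ with $\langle p,p-q\rangle\le0$ for all $q\in F$.*

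*Proof.* Solving (3.1) for $Su_t$ gives
$$\lambda z_t-Su_t=-\frac{1-\lambda}{1-t}\,z_t,\qquad z_t-Su_t=-\frac{t(1-\lambda)}{1-t}\,z_t.\tag{3.2}$$
With $x=x^+=z_t$ and $\alpha=t$, inequality (2.4) becomes $\|z_t-p\|^2+E\le\|p\|^2$. By (3.2), the middle term of $E$ is at least $(1-\lambda)\|z_t\|^2$. Therefore
$$\|z_t-p\|^2+\|z_t\|^2+\frac{1-t}{t(1-\lambda)}\|z_t-u_t\|^2\le\|p\|^2.\tag{3.3}$$
So $\{z_t\}$ is bounded and $z_t-u_t\to0$, and then $z_t-Su_t\to0$ by (3.2). Lemma 2.2, applied along any sequence $t_n\to0$, gives $\liminf_{t\to0}\|z_t\|\ge\|p\|$. Now (3.3) yields $z_t\to p$, and (2.3) yields $u_t\to p$. The last assertion is the usual characterization of the projection of $0$ onto the closed convex set $F$. □

## 4. Explicit Method

**Theorem 4.1.** *Let $K\subset H$ be nonempty, closed and convex, let $f$ satisfy (A1)-(A4), and let $S:K\to H$ be nonexpansive with $F:=EP(f)\cap Fix(S)\ne\emptyset$. Let $\alpha_n,\lambda_n\in(0,1)$ and $r_n>0$ satisfy*
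$$\text{(i) }\ \frac{1-\lambda_n}{1-\alpha_n}\to0,\qquad\text{(ii) }\ \sum_n\alpha_n(1-\lambda_n)=\infty,\qquad\text{(iii) }\ \liminf_n r_n>0.$$
*Then, for every $x_0\in H$, the sequences $\{x_n\}$ and $\{u_n\}$ in (1.1) converge strongly to the minimum-norm element $p$ of $F$.*

Since (1.2) implies (i)-(iii), this theorem contains Theorem 1.1.

*Proof.* Put $a_n=\|x_n-p\|^2$ and $\varepsilon_n=\alpha_n(1-\lambda_n)$. Lemma 2.3 gives
$$a_{n+1}\le(1-\varepsilon_n)a_n+\varepsilon_n\big(\|p\|^2-E_n\big),\tag{4.1}$$
where
$$E_n=\lambda_n\|x_n\|^2+\frac{1-\alpha_n}{1-\lambda_n}\Big(\|\lambda_nx_n-Su_n\|^2+\frac1{\alpha_n}\|x_n-u_n\|^2\Big).$$

We claim that $\liminf E_n\ge\|p\|^2$. Since $E_n\ge0$, it suffices to consider a subsequence along which $E_n$ has a finite limit. By (i), we have $(1-\alpha_n)/(1-\lambda_n)\to\infty$ and $\lambda_n\to1$. Along the subsequence, therefore, $x_n$ is bounded, $x_n-u_n\to0$ and $\lambda_nx_n-Su_n\to0$. It follows that $x_n-Su_n\to0$ too. Lemma 2.2 now gives $\lim E_n\ge\liminf\lambda_n\|x_n\|^2\ge\|p\|^2$ along the subsequence, which proves the claim.

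Let $\delta>0$. By the claim and (4.1), there is an $N$ such that $a_{n+1}-\delta\le(1-\varepsilon_n)(a_n-\delta)$ for all $n\ge N$. Hence, by (ii),
$$a_n-\delta\le(a_N-\delta)\prod_{k=N}^{n-1}(1-\varepsilon_k)\longrightarrow0.$$
Since $\delta$ is arbitrary, $x_n\to p$. Finally, $\|u_n-p\|\le\|x_n-p\|$ by (2.3). □

**Corollary 4.2.** *Let $K$ be closed and convex with $0\in K$, and let $S:K\to K$ be nonexpansive with $Fix(S)\neq\emptyset$. If $\alpha_n,\lambda_n\in(0,1)$ satisfy (i) and (ii), then for every $x_0\in K$ the iteration*
$$x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)Sx_n$$
*converges strongly to the minimum-norm fixed point of $S$.*

*Proof.* Each $x_{n+1}$ is a convex combination of $0$, $x_n$ and $Sx_n$, so the iterates stay in $K$. Apply Theorem 4.1 with $f=0$ and $r_n=1$, for which $u_n=x_n$. □

*Remark 4.3.* Condition (i) holds whenever $\lambda_n\to1$ and $\limsup\alpha_n<1$. The same proof therefore covers both the case $\alpha_n\to0$ of [15] and the case in which $\alpha_n$ stays away from $0$ and $1$.

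## 5. Applications

The two applications in [15] now hold without a cone and without (1.3). In both, $K\subset H$ is nonempty, closed and convex, $x_0\in H$, and $P_C$ denotes the metric projection onto a closed convex set $C$.

**The split feasibility problem.** Let $A$ be a bounded linear operator from $H$ to a real Hilbert space $H_2$, let $Q\subset H_2$ be nonempty, closed and convex, and put $\Omega=\{x\in K:Ax\in Q\}$. For $\gamma>0$ with $\gamma\|A\|^2<2$, consider Byrne's operator [3]
$$S=P_K\big(I-\gamma A^*(I-P_Q)A\big):K\to K.$$

**Theorem 5.1.** *Suppose that $f$ satisfies (A1)-(A4), $EP(f)\cap\Omega\ne\emptyset$, and (i)-(iii) hold. With this choice of $S$, both sequences in (1.1) converge strongly to the minimum-norm element of $EP(f)\cap\Omega$.*

*Proof.* For $x,y\in K$, put $d=(I-P_Q)Ax-(I-P_Q)Ay$. The standard projection inequality $\langle d,Ax-Ay\rangle\ge\|d\|^2$ gives
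$$\|Sx-Sy\|^2\le\|x-y-\gamma A^*d\|^2\le\|x-y\|^2-\gamma(2-\gamma\|A\|^2)\|d\|^2.$$
Thus $S$ is nonexpansive. Clearly $\Omega\subset Fix(S)$. Taking $x\in Fix(S)$ and $y\in\Omega$ forces $d=0$, that is, $Ax\in Q$. So $Fix(S)=\Omega$, and Theorem 4.1 applies. □

**Optimization problem.** Let $h:K\to\mathbb R$ be convex and lower semicontinuous, with set of minimizers $\Omega_1$.

**Theorem 5.2.** *Suppose that $S:K\to H$ is nonexpansive, $\Omega_1\cap Fix(S)\ne\emptyset$, and (i)-(iii) hold. With $f(x,y)=h(y)-h(x)$, both sequences in (1.1) converge strongly to the minimum-norm element of $\Omega_1\cap Fix(S)$.*

*Proof.* This bifunction satisfies (A1)-(A4) and has $EP(f)=\Omega_1$, so Theorem 4.1 applies. □

## 6. Numerical example

The following example can be checked by hand. It is in the spirit of Suzuki's counterexample for Halpern's iteration [16]. Take $H=K=\mathbb R$, $f=0$, $r_n=1$ and $Sx=2-x$, so that $F=\{1\}$. Let
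$$\alpha_n=\frac1{n+2}\quad(n\text{ even}),\qquad\alpha_n=\frac1{(n+2)^2}\quad(n\text{ odd}).$$
Then $\sum|\alpha_{n+1}-\alpha_n|=\infty$, so Theorem 1.1 does not apply. For $\lambda_n=1-1/\ln(n+3)$, conditions (i)-(iii) hold, and $x_n\to1$ by Theorem 4.1.

For $\lambda_n=1/2$, conditions (ii) and (iii) still hold, but (i) fails. The numbers $d_n=(-1)^n(x_n-1)$ then satisfy
$$d_{n+1}-d_n=\frac{\alpha_n}2\big((-1)^n-3d_n\big).$$
If $d_n\to0$, the right side is eventually at least $\alpha_n/4$ for even $n$ and at least $-\alpha_n$ for odd $n$. Summing gives $d_n\to+\infty$, a contradiction. So $x_n$ does not converge to $1$, and condition (i) cannot simply be omitted from Theorem 4.1.

## 7. Conclusion

For a nonexpansive mapping and a bifunction satisfying (A1)-(A4) that have a common solution, both convergence theorems of [15] follow from inequality (2.4) and one weak compactness argument. In the explicit scheme, the hypotheses (1.2) already turn the residuals into penalty terms. For this reason consecutive iterates never have to be compared, and the bounded variation conditions (1.3) are unnecessary.
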